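# A Short Proof of Global Stability for Constant Off-Time Current-Mode Control Using Comparator-Overdrive-Delay Conditioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cui and Avestruz showed that comparator overdrive delay can stabilize a constant off-time current control loop whose sensor is corrupted by interference. Their criterion for global asymptotic stability is $V_{\rm trig}\tau\ge 4A_{ub}^2/m_1+B$. This article gives a short, self-contained proof with the same constants, including the case of equality. The proof moves the integration window of the comparator and applies the arithmetic–geometric mean inequality once. It needs no differentiation, no separate continuity theorem, and no circle criterion. We also give a short proof of their low-pass filter criterion for a nonnegative command, using only the first of its two inequalities. Both results concern the original loop models, with a constant command, the same interference waveform in every cycle, and a steady-state on time above the shortest attainable one.

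## I. Introduction

Peak current-mode control ends each on interval when the sensed inductor current reaches a command. Interference on the sensor displaces this event, and the resulting errors can grow into subharmonic oscillations. Cui and Avestruz model this mechanism in [1]. In [2] they analyze three remedies: (i) slope compensation; (ii) low-pass filtering; and (iii) comparator overdrive delay. The third method originates in their work, and its stability criterion [2, Theorem 4] is our main subject. The criterion reads

$$V_{\rm trig}\tau\ \ge\ \frac{4A_{ub}^2}{m_1}+B. \tag{1}$$

Here $V_{\rm trig}$ and $\tau$ are the trigger voltage and time constant of the comparator, and $m_1$ is the rising slope of the current. The constants $A_{ub}$ and $B$ bound the interference and its integrals.

The only earlier proof that we know is in the companion note by Cui, Qian, and Avestruz [3]. The comparator acts as a saturating integrator, and that proof follows the last instant at which the integrator leaves zero. This instant can jump under a small change of current. The argument therefore combines: (i) a continuity theorem for the trigger time; (ii) left and right infinitesimal perturbations that allow for the jumps; (iii) delay bounds from a quadratic equation; (iv) the minimization of an auxiliary function; and (v) the circle criterion.

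We avoid following this instant. The output of a saturating integrator is the largest integral of its input over a window ending at the present time. To show that the comparator has triggered by a given time, it is thus enough to exhibit one window with a large integral. We obtain that window from the one for any higher initial current, by moving its right end three times as far as its left end.

This choice of window and the resulting estimate are the new part of the proof. The window formula is due to Lindley [5] and, in continuous time, Skorokhod [6]. The final convergence argument is Edelstein's [7]. Both are short and are proved below. The loop model and its critical slope $m_1/2$ come from [1], [2], and the spectral bound on the integrated interference comes from [3].

Section II gives the model and the proofs, first for the comparator and then for the low-pass filter. Section III compares them with the earlier proofs. Section IV concludes.

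## II. Stability of Control Conditioning Methods

### A. Current Control Loop

Let $x[n]$ be the valley current at the start of cycle $n$. The current rises with slope $m_1>0$ during the on time and falls with slope $m_2>0$ during the fixed off time $T_{\rm off}$. The command $I_c$ is constant. As in the loop equations of [2], the sensor output in each cycle is $x[n]+m_1t+w(t)$, where $t$ is measured from turn-on and $w$ is the interference.

A conditioning method determines the on time as a function $\theta(x)$ of the valley current. The dynamical mapping is

$$x[n+1]=f(x[n]),\qquad f(x)=x+m_1\big(\theta(x)-T_{\rm on}\big), \tag{2}$$

where $T_{\rm on}=m_2T_{\rm off}/m_1$ is the steady-state on time. The peak current is $i_p[n]=x[n+1]+m_2T_{\rm off}$, so it suffices to study $x[n]$.

**Lemma 1.** *Suppose that $\theta(x)=T_{\rm on}$ has exactly one solution $X$, and that*

$$0\le\theta(x-\delta)-\theta(x)<\frac{2\delta}{m_1}\qquad\text{for all }x\in\mathbb R,\ \delta>0. \tag{3}$$

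*Then $X$ is a globally asymptotically stable equilibrium of (2).*

*Proof.* For $x\ne X$,

$$f(x)-X=(1-\lambda)(x-X),\qquad \lambda=m_1\frac{\theta(x)-\theta(X)}{X-x}. \tag{4}$$

The hypotheses give $0<\lambda<2$, so $|f(x)-X|<|x-X|$. This proves Lyapunov stability, and shows that $|x[n]-X|$ decreases to a limit $\rho$. By (3), $f$ is continuous. A limit point $y$ of the bounded sequence $x[n]$ therefore satisfies $|f(y)-X|=\rho=|y-X|$. Hence $y=X$ and $\rho=0$. ∎

In words, a current deficit $\delta$ calls for an extra on time of $\delta/m_1$. The loop settles if the correction is positive and less than twice that amount.

### B. Comparator-Overdrive-Delay Conditioning

We assume only that $w$ is continuous and satisfies

$$|w(t)|\le A_{ub},\qquad \int_s^t w(u)\,du\le B\qquad\text{for all }s\le t. \tag{5}$$

This covers the interference class of [1]–[3]. There $w(t)=\frac1{2\pi}\int W(\omega)e^{j\omega t}d\omega$ with $W$ absolutely integrable, so

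$$\left|\int_s^t w(u)\,du\right|=\frac1{2\pi}\left|\int W(\omega)\frac{e^{j\omega t}-e^{j\omega s}}{j\omega}\,d\omega\right|\le\frac1\pi\int\left|\frac{W(\omega)}{\omega}\right|d\omega .$$

Thus (5) holds with $B=\int|W(\omega)/\omega|\,d\omega$, the value in [2]. It also holds with the value in [3], which is smaller by a factor of $\pi$.

The comparator integrates the error

$$e_x(t)=x+m_1t+w(t)-I_c,$$

and its state cannot fall below zero. The integrator is released from reset at a fixed time $t_a$ in each cycle. We also allow $t_a=-\infty$, as in [3]. In that case the state stays at zero at all sufficiently early times, because $e_x$ is negative there.

The saturating integral is defined in [3] as the limit of the recursion $S_0=0$, $S_k=\max\{0,\,S_{k-1}+e_x(t_k)\Delta t\}$. By induction,

$$S_k=\max_{0\le i\le k}\ \sum_{p=i+1}^k e_x(t_p)\Delta t .$$

On a bounded interval these Riemann sums converge uniformly in their endpoints, since $e_x$ is uniformly continuous. The integrator output is therefore

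$$S_x(t)=\max_{t_a\le s\le t}Q_x(s,t),\qquad Q_x(s,t)=\int_s^t e_x(u)\,du. \tag{6}$$

We call $[s,t]$, with $s\ge t_a$, a *window*, and $Q_x(s,t)$ its *charge*.

Put $K=V_{\rm trig}\tau>0$. The function $S_x$ is continuous, starts at zero, and tends to infinity. The *trigger time* $t_*(x)$ is the first time at which it equals $K$. An upper saturation level above $K$ does not affect this time. By (6):

- **(a)** Some window ending at $t_*(x)$ has charge $K$.
- **(b)** If a window ending at $t$ has charge greater than $K$, then $t_*(x)<t$.

In the loop equations of [2], the on time is $t_*(x)$ itself. The proof also accommodates a fixed circuit delay $T_d$ and a minimum on time, so we set

$$\theta(x)=\max\{T_{\rm on}^{\min},\ t_*(x)+T_d\}.$$

Taking $T_d=0$ and $T_{\rm on}^{\min}=-\infty$ omits them. We assume that the operating point is feasible:

$$T_{\rm on}>\max\{T_{\rm on}^{\min},\ t_a+T_d\}. \tag{7}$$

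Otherwise (2) has either no equilibrium or a half-line of equilibria, even without interference.

**Theorem 1** (cf. [2, Theorem 4]). *Consider the constant off-time loop (2) with comparator overdrive delay, continuous interference satisfying (5), and a feasible operating point (7). If*

$$V_{\rm trig}\tau\ \ge\ \frac{4A_{ub}^2}{m_1}+B,$$

*then the loop has a unique equilibrium, and this equilibrium is globally asymptotically stable.*

*Proof.* **Step 1: Take a triggering window.** Fix $x$, and let $t=t_*(x)$. By (a), there is a window $[s,t]$ with $Q_x(s,t)=K$. Let $\ell=t-s>0$ be its length, and let $\mu=x-I_c+m_1(s+t)/2$ be the mean of the interference-free error over it. Then $K=\mu\ell+\int_s^t w$, so (1) and (5) give

$$m_1\mu\ell\ \ge\ m_1(K-B)\ \ge\ 4A_{ub}^2 .$$

In particular $\mu\ge0$, and the arithmetic–geometric mean inequality gives

$$2\mu+\tfrac12m_1\ell\ \ge\ 2\sqrt{m_1\mu\ell}\ \ge\ 4A_{ub}. \tag{8}$$

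**Step 2: Move the window.** Lower the valley current by any $\delta>0$, and write $\delta=\frac32m_1r$. Consider the window $[s+r,\ t+3r]$. Its length is $\ell+2r$. Its midpoint has advanced by $2r$, so the mean of the interference-free error is now $\mu+2m_1r-\delta=\mu+\frac12m_1r$. The integral of the interference changes by

$$\int_t^{t+3r}w-\int_s^{s+r}w\ \ge\ -4A_{ub}\,r .$$

Therefore, by (8),

$$\begin{aligned}
Q_{x-\delta}(s+r,\,t+3r)-K&\ \ge\ \big(\mu+\tfrac12m_1r\big)(\ell+2r)-\mu\ell-4A_{ub}\,r\\
&\ =\ \big(2\mu+\tfrac12m_1\ell-4A_{ub}\big)\,r+m_1r^2\ >\ 0 .
\end{aligned} \tag{9}$$

By (b), $t_*(x-\delta)<t+3r=t_*(x)+2\delta/m_1$.

**Step 3: Apply Lemma 1.** Raising $x$ raises the charge of the window in Step 1 above $K$. Hence $t_*$ is strictly decreasing, by (b). Together with Step 2, this gives

$$0<t_*(x-\delta)-t_*(x)<\frac{2\delta}{m_1}. \tag{10}$$

So $t_*$ is continuous, and $\theta$ satisfies (3).

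As $x\to+\infty$, every fixed window of positive length eventually has charge above $K$, so $t_*(x)\to t_a$. As $x\to-\infty$, we have $t_*(x)\to\infty$, because $e_x(t)<0$ for $t<(I_c-x-A_{ub})/m_1$. Thus $t_*$ takes every value in $(t_a,\infty)$ exactly once. By (7), the equation $\theta(x)=T_{\rm on}$ has exactly one solution, and Lemma 1 applies. ∎

The two terms of (1) have separate roles. The term $B$ pays for the charge that interference can supply. The term $4A_{ub}^2/m_1$ ensures that the ramp gains more from moving the window than the interference can take away at its two ends. The surplus $m_1r^2$ in (9) keeps the inequality strict when equality holds in (1).

The same computation shows how a margin in (1) limits overshoot.

**Corollary 1.** *Under the assumptions of Theorem 1, suppose that $K\ge(\sigma^2-1)A_{ub}^2/(2m_1)+B$ for some $\sigma\ge3$. Then, for every $x$ other than the equilibrium $X$,*

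$$-\frac{2}{\sigma-1}<\frac{f(x)-X}{x-X}<1 .$$

*Proof.* Put $\varepsilon=(\sigma-1)/(\sigma+1)$. In Step 2, write $\delta=\sigma\varepsilon m_1r$ and use the window $[s+(\sigma-2)r,\ t+\sigma r]$. Its length is $\ell+2r$, and its interference-free mean is $\mu+\varepsilon m_1r$. Its charge exceeds $K$ by at least

$$\big(2\mu+\varepsilon m_1\ell-2(\sigma-1)A_{ub}\big)\,r+2\varepsilon m_1r^2 .$$

This is positive, because $2\mu+\varepsilon m_1\ell\ge2\sqrt{2\varepsilon m_1(K-B)}\ge2(\sigma-1)A_{ub}$. Hence $t_*(x-\delta)-t_*(x)<\sigma r=\delta/(\varepsilon m_1)$, and $0<\lambda<1/\varepsilon$ in (4). ∎

For $A_{ub}>0$ and the largest admissible $\sigma$, the lower bound is the worst-case pole $\psi_{\min}/(m_1+\psi_{\min})$ of the linearized loop, with $\psi_{\min}$ as in [3, Theorem 4].

### C. Low-Pass Filter Conditioning

Lemma 1 also yields the other stability theorem of [2]. Following [4], assume that

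$$w(t)=\frac1{2\pi}\int_{|\omega|\ge\omega_l}W(\omega)e^{j\omega t}\,d\omega,\qquad \frac1{2\pi}\int|W(\omega)|\,d\omega\le A_{ub}. \tag{11}$$

Let $\tau_f$ be the time constant of a first-order filter. Write $q=e^{-t/\tau_f}$ and $\beta=e^{-T_{\rm off}/\tau_f}$. The model [2, (12)] takes the filter state at the preceding turn-off to be the command, so each on interval starts from the state $\beta I_c$. In that model the filter output is

$$y_x(t)=\beta qI_c+(1-q)(x-m_1\tau_f)+m_1t+z(t), \tag{12}$$

where

$$z(t)=\frac1{2\pi}\int_{|\omega|\ge\omega_l} W(\omega)\,\frac{e^{j\omega t}-q}{1+j\omega\tau_f}\,d\omega .$$

The on time $\theta(x)$ is the first $t\ge T_{\rm on}^{\min}$ with $y_x(t)\ge I_c$. For $0<q<1$, define

$$\kappa_0(q)=\frac{q\,(q-1-\ln q)}{(1-q)^2},\qquad \kappa_1(q)=\frac1{1-q},\qquad \kappa_2(q)=1+\frac{q(1+q)}{(1-q)^2}.$$

All three functions are increasing. For $\kappa_0$, this follows from the identity $\kappa_0(q)=\int_0^1\frac{qu}{1-u+qu}\,du$.

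**Theorem 2** (cf. [2, Theorem 2]). *Consider the loop (2) with the filter model (12) and interference (11). Let $I_c\ge0$ and $0<T_{\rm on}^{\min}<T_{\rm on}$, and put $d=e^{-T_{\rm on}^{\min}/\tau_f}$. If*

$$\kappa_0(d)+\frac{A_{ub}}{m_1\tau_f}\left(\kappa_1(d)+\frac{\kappa_2(d)}{\sqrt{1+\omega_l^2\tau_f^2}}\right)<\frac12, \tag{13}$$

*then the loop has a unique equilibrium, and this equilibrium is globally asymptotically stable.*

*Proof.* The condition $y_x(t)\ge I_c$ is equivalent to $x+H(t)\ge0$, where

$$H(t)=\frac{m_1t+z(t)-(1-\beta q)I_c}{1-q}-m_1\tau_f .$$

We may differentiate $z$ under the integral, because $W$ is integrable and $\omega/(1+j\omega\tau_f)$ is bounded. This gives

$$H'(t)=m_1\big(1-\kappa_0(q)\big)+\frac{(1-\beta)qI_c}{\tau_f(1-q)^2}+\frac1{2\pi\tau_f(1-q)^2}\int_{|\omega|\ge\omega_l}\frac{W(\omega)\,N}{1+j\omega\tau_f}\,d\omega, \tag{14}$$

where

$$N=e^{j\omega t}\big[(1-q)(j\omega\tau_f-1)+(1-2q)\big]+q .$$

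Since $|1-2q|=|(1-q)^2-q^2|\le(1-q)^2+q^2$, we have

$$|N|\le(1-q)^2\Big(\kappa_1(q)\sqrt{1+\omega^2\tau_f^2}+\kappa_2(q)\Big).$$

The middle term of (14) is nonnegative, and $q\le d$ for $t\ge T_{\rm on}^{\min}$. Hence (11) and (13) give $H'(t)>m_1/2$ for all such $t$.

It follows that $\theta$ is finite and nonincreasing, and that for $\delta>0$,

$$x-\delta+H\big(\theta(x)+2\delta/m_1\big)>x+H(\theta(x))\ge0 .$$

This proves (3). Finally, $\theta(x)=T_{\rm on}$ holds exactly when $x=-H(T_{\rm on})$. Lemma 1 applies. ∎

Condition (13) is [2, (16)] written without normalized variables. The second condition of that theorem, [2, (17)], is not needed.

The current version of [4] states a different criterion, for currents in $[0,I_{\max}]$. It replaces $\kappa_0(d)$ by $dI_{\max}/\big(m_1\tau_f(1-d)^2\big)$ and $\kappa_2(d)$ by $(1+d^2)/(1-d)^2$. Both replacements are larger, since $I_{\max}\ge m_1T_{\rm on}$ and $d^2<d$. That criterion therefore implies (13).

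## III. Comparing the Proofs

Table I lists the parts of the earlier proof of the comparator criterion and what replaces each of them.

**Table I. Comparison of the Two Proofs of Criterion (1)**

| Task | Proof in [3] | This article |
|---|---|---|
| Continuity of the trigger time | Separate theorem with two lemmas and four auxiliary functionals | Consequence of (10) |
| Jumps in the start of integration | Left and right infinitesimal perturbations | Not needed, since any window can be used in (b) |
| Lower bound on the delay | Solution of a quadratic equation | Not needed |
| The constant $4A_{ub}^2/m_1$ | Monotonicity analysis of an auxiliary function | The mean inequality (8) |
| Convergence | Circle criterion for a Lure system | The scalar identity (4) |

The shorter proof also assumes less. It uses no bandwidth limit, and it needs only an upper bound on $\int_s^t w$. It does not use the continuity hypothesis of [2, Theorem 3]. It also covers large initial currents for which the sensor output already exceeds the command when the integrator is released.

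For the filter, [4] splits the loop into three subsystems and applies the small-gain theorem. Solving the trigger condition for the valley current replaces this decomposition by the single derivative (14).

## IV. Conclusion

We proved the comparator-overdrive-delay stability criterion of Cui and Avestruz with its original constants, for the constant off-time loop with a constant command, repeating interference, and a feasible operating point. One comparison of two integration windows shows that a current deficit $\delta$ delays the trigger by less than $2\delta/m_1$. Continuity of the trigger time and global asymptotic stability both follow from this bound. For a nonnegative command, the same bound on the on time gives their low-pass filter criterion from only the first of its two conditions.
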